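# Shape Hessians for unfitted discretizations: exactness vs. consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unfitted shape optimization commonly represents the boundary as the zero set of a piecewise-linear function on a fixed mesh. While the boundary avoids the mesh nodes, volume and surface integrals can be differentiated exactly with respect to the nodal values. This article asks whether the exact second derivatives, evaluated at interpolants of smooth functions, converge to those of the undiscretized problem. In two dimensions, they generally do not. For the perimeter, isotropic or not, they converge at first order on every shape-regular family of meshes, but the limit contains an additional term. This term is independent of the mesh, involves the Hessian determinant of the level-set function, and can reverse the sign of the second derivative. After averaging over boundary positions, none of which may contain a mesh edge, the same term appears for general smooth integrands and, on quasi-uniform meshes, for the compliance of a Robin problem. In three dimensions, under the same condition on the edges, the averaged second derivatives of volume and surface integrals have the correct limit. On periodic meshes, and for level sets with nonzero Gauss curvature, the limits for these integrals are attained in $L^1$ with respect to the level.

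## 1 Introduction

In unfitted shape optimization, the design is the set where a piecewise-linear level-set function is negative, and the mesh stays fixed while the nodal values change. Two different things may be asked of the derivatives that are supplied to the optimization algorithm. They are *exact* if they are the true derivatives of the discrete objective function. They are *consistent* if they approach the derivatives of the undiscretized objective function under mesh refinement.

Exact first derivatives are well understood. Building on the dilations of Delfour [4], Berggren [1] derived boundary expressions for the derivatives of volume and surface integrals, the latter under the assumption that the boundary avoids the mesh nodes. Related formulas are due to Gangl & Gfrerer [7] and Shahan & Walker [11]. The calculus has since been extended to boundaries that reach the edge of the hold-all [13], to several level-set functions [12], and to manifolds [10]. Wegert et al. [13] also computed shape *Hessians* by automatic differentiation, verified them against finite differences, and noted that an analytic counterpart was missing. Gfrerer & Gangl [8] studied the consistency of first derivatives for a one-dimensional interface problem. We know of no earlier study of the consistency of the exact Hessians.

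There is a simple reason for doubt. In a triangle, the length of a level line of a linear function depends piecewise linearly on the level. The exact second derivative of the discrete perimeter along $\phi_h+t$ is therefore zero wherever it exists, however fine the mesh. Yet for $\phi=|x|^2-1$, the perimeter is $2\pi\sqrt{1-t}$, whose second derivative at $t=0$ is $-\pi/2$.

This article determines what the exact Hessians converge to. In the plane, the Hessian of the perimeter in a direction $w$ converges, on arbitrary shape-regular meshes, to the true Hessian plus

$$
\int_{\{\phi=0\}}\frac{\det D^2\phi}{|\nabla\phi|^4}\,w^2\,dS .
$$

The discrepancy comes from the configurations that the calculus excludes. The discrete perimeter has a kink each time the boundary crosses a node. The kinks are small but numerous, and together they carry a fixed part of the second variation, which the exact Hessian never sees. In three dimensions, this part is carried by the mesh edges. A surface in general position does cross edges, and consistency is recovered on average. For general integrands, and for a compliance problem, all our results involve an integration over boundary positions. An example shows that the uniform planar estimate has no analogue for surface area in three dimensions.

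That exact derivatives of an approximation may be poor approximations of derivatives is a known hazard of automatic differentiation [9]. Our geometric tools come from the theory of curvature measures. The polygons of gradients used below are pieces of the gradient cycle of a piecewise-linear function (Fu [6]), and the comparison of lifted curves in § 6.2 follows ideas of Fu [5] and Cohen-Steiner & Morvan [2].

A model problem and the notation are introduced in §§ 2 and 3. The exact Hessians and the kinks are given in § 4, and the convergence theorems in § 5. All proofs are postponed to § 6.

## 2 A model problem

To see the effect on an objective function that involves a state equation, we use the pure Robin version of the model problem in [1],

$$
-\Delta u=r\quad\text{in }\Omega,\qquad \alpha u+\frac{\partial u}{\partial n}=0\quad\text{on }\partial\Omega, \tag{2.1}
$$

where $\alpha>0$ is a constant and $r$ is a smooth function on $\mathbb R^d$. The objective function is the compliance,

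$$
\int_\Omega ru\,dV=\max_{v\in H^1(\Omega)}\Big(\int_\Omega\big(2rv-|\nabla v|^2\big)\,dV-\alpha\int_{\partial\Omega}v^2\,dS\Big). \tag{2.2}
$$

For fixed $v$, the expression in parentheses is the sum of a volume and a surface integral. We study such sums first and return to the compliance in § 5.3.

## 3 Shape functions and level-set paths

Let the hold-all $D\subset\mathbb R^d$, $d=2$ or $3$, be a bounded open polygon or polyhedron. All level-set functions are assumed to be positive on $\partial D$. We write $\Omega(\phi)=\{\phi<0\}$, $\Gamma(\phi)=\{\phi=0\}$, and $n=\nabla\phi/|\nabla\phi|$. A level-set function $\phi\in C^\infty(\overline D)$ is *regular* if $\nabla\phi\ne0$ on $\Gamma(\phi)$. We consider

$$
J(\phi)=\int_{\Omega(\phi)}g(x)\,dV+\int_{\Gamma(\phi)}F(x,n)\,dS, \tag{3.1}
$$

with $g$ and $F$ smooth up to $\partial D$. The first and second derivatives of $t\mapsto J(\phi+tw)$ at $t=0$ are denoted by $dJ(\phi;w)$ and $d^2J(\phi;w)$. Mixed second derivatives follow by polarization.

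We extend $F(x,p)$ to all $p\neq0$ by positive homogeneity of degree one. Its gradient and Hessian with respect to $p$ then satisfy

$$
F_p\cdot p=F,\qquad F_{pp}\,p=0. \tag{3.2}
$$

For $d=2$, let $p^\perp=(-p_2,p_1)$ and $p\times q=p^\perp\cdot q$. By (3.2),

$$
F_{pp}=\gamma(x,p)\,|p|^{-3}\,p^\perp\otimes p^\perp, \tag{3.3}
$$

where the *stiffness* $\gamma$ is homogeneous of degree zero in $p$. For the surface integral of a function $f(x)$, we have $F=f|p|$ and $\gamma=f$.

## 4 Exact derivatives on a fixed mesh

Let $\mathscr T_h$ be a conforming simplicial mesh of $D$, and let $W_h$ be the space of continuous, piecewise-linear functions. Elements, faces, and subfaces (simplices of codimension two) are denoted by $K$, $S$, and $e$. For $d=2$, the subfaces are the nodes, also denoted by $z$.

Fix $\phi_h,w_h\in W_h$. For a simplex $\sigma$ of positive dimension, let $p_\sigma$ be the gradient of $\phi_h|_\sigma$, a vector parallel to $\sigma$.

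### 4.1 Boundaries that avoid the nodes

Suppose that no nodal value of $\phi_h$ vanishes, which is assumption 6.4 of [1]. Define

$$
\langle v\rangle_\sigma=\frac1{|p_\sigma|}\int_{\sigma\cap\Gamma(\phi_h)}v .
$$

The integral is a point evaluation if $\sigma$ is an edge, and $\langle v\rangle_\sigma=0$ if $\sigma$ is not cut. Set

$$
a(x,p)=g(x)+\sum_i\frac{\partial^2F}{\partial x_i\partial p_i}(x,p),\qquad \xi(p)=\frac p{|p|^2}.
$$

On an element $K$, functions of $p$ are evaluated at $p_K$.

On a face $S$ with unit normal $\nu$ pointing from $K_1$ into $K_2$, we write $[\![y]\!]=(y|_{K_2}-y|_{K_1})\cdot\nu$ for a vector field $y$. The adjacent gradients have the form $p_{K_i}=p_S+s_i\nu$, and we define

$$
Y_S(x)=\int_{s_1}^{s_2}\Big((\nu\cdot F_{pp}\nu)\,\xi-(\nu\cdot\xi)\,F_{pp}\nu\Big)\Big|_{p=p_S+s\nu}\,ds. \tag{4.1}
$$

For a subface $e$, list the surrounding elements counterclockwise, about a unit tangent $t_e$ if $d=3$. Joining their gradients by line segments gives a closed *gradient polygon* $\Pi_e$. Define

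$$
\mu_e(x)=\oint_{\Pi_e}t_e\cdot(\xi\times F_{pp}\,dp)\quad(d=3),\qquad
\mu_z=\oint_{\Pi_z}\gamma(z,p)\,\frac{p\times dp}{|p|^3}\quad(d=2). \tag{4.2}
$$

Finally, with $\nabla_S\cdot$ denoting the divergence within $S$, let

$$
\begin{aligned}
A_K&=\xi\cdot\nabla(aw_h^2)-w_h\,a_p\cdot\nabla w_h,\\
A_S&=[\![aw_h^2\,\xi-w_hF_{pp}\nabla w_h]\!]+\nabla_S\cdot(w_h^2Y_S),\\
A_e&=w_h^2\,\mu_e .
\end{aligned} \tag{4.3}
$$

**Theorem 4.1.** *If no nodal value of $\phi_h$ vanishes, then $J$ is smooth near $\phi_h$ in $W_h$, and*

$$
dJ(\phi_h;w_h)=-\sum_K\langle aw_h\rangle_K-\sum_S\big\langle[\![F_p]\!]w_h\big\rangle_S, \tag{4.4}
$$

$$
d^2J(\phi_h;w_h)=\sum_K\langle A_K\rangle_K+\sum_S\langle A_S\rangle_S+\sum_e\langle A_e\rangle_e , \tag{4.5}
$$

*where the last sum is present only for $d=3$.*

For $F=f|p|$, formula (4.4) is Berggren's [1, Thms. 6.7 and 6.11] in different notation.

### 4.2 Crossing a node

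For $d=2$, the numbers $\mu_z$ are absent from the Hessian. They appear instead as kinks.

**Proposition 4.2.** *Let $d=2$. Suppose that $\Gamma(\phi_h)$ contains no mesh edge and that $w_h\ne0$ at the nodes on $\Gamma(\phi_h)$. Then the derivative of $j_h(t)=J(\phi_h+tw_h)$ has one-sided limits at $0$, and*

$$
j_h'(0^+)-j_h'(0^-)=\sum_{z\in\Gamma(\phi_h)}|w_h(z)|\,\mu_z. \tag{4.6}
$$

*Formulas (4.4) and (4.6) also hold when $g$ is only element-wise smooth and $F=f|p|$ with $f$ continuous and element-wise smooth.*

## 5 Limits under mesh refinement

We now consider a shape-regular family of meshes with maximal element diameter $h\to0$. Let $\phi$ be regular, let $w\in C^\infty(\overline D)$, and let $\phi_h,w_h\in W_h$ be their nodal interpolants. Define the *defect*

$$
M(\phi;w)=\int_{\Gamma(\phi)}\gamma(x,n)\,\frac{\det D^2\phi}{|\nabla\phi|^4}\,w^2\,dS\quad(d=2),\qquad M(\phi;w)=0\quad(d=3). \tag{5.1}
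$$

### 5.1 Perimeters in the plane

**Theorem 5.1.** *Let $d=2$ and $g=0$, and let $F$ be independent of $x$. For all sufficiently small $h$ such that $\phi$ vanishes at no node,*

$$
\begin{aligned}
\big|dJ(\phi_h;w_h)-dJ(\phi;w)\big|&\le Ch,\\
\big|d^2J(\phi_h;w_h)-d^2J(\phi;w)-M(\phi;w)\big|&\le Ch .
\end{aligned} \tag{5.2}
$$

*The constant and the threshold for $h$ depend on the meshes only through their shape regularity. They are locally uniform with respect to $\phi$ and $w$ in the $C^3$ norm.*

The next example shows that the defect matters also at a stationary shape.

*Example* 5.2. Let $J$ be the perimeter. In polar coordinates near the unit circle, take $\phi=(\varrho^q-1)/q$, with $q\ne0$, and $w=\cos2\vartheta$. Extend these smoothly, without further zeros of $\phi$. The boundary $\Gamma(\phi+tw)$ is the curve $\varrho=(1-qt\cos2\vartheta)^{1/q}$, whose length is

$$
j(t)=2\pi+\tfrac12(5-q)\pi t^2+O(t^3).
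$$

On the circle, $|\nabla\phi|=1$ and $\det D^2\phi=q-1$, so $M=(q-1)\pi$. By theorem 5.1, away from node crossings,

$$
j_h''(t)=4\pi+O(|t|+h),\qquad t-\frac{j_h'(t)}{j_h''(t)}=\frac{q-1}4\,t+O(t^2+h).
$$

For $q>5$, the circle is a strict local maximum along the path, but the exact discrete second derivative is positive. For $q<-3$, the circle is a nondegenerate minimum along the path, but an exact Newton step *increases* $|t|$ whenever $Ch\le|t|\le 1/C$, for some $C$ independent of $h$.

### 5.2 General shape functions

In general, formula (4.5) contains terms that become large when a cut edge is almost tangent to the boundary. We therefore let the level vary. Fix a bounded open interval $I\ni0$ such that $\phi-c$ is regular for each $c\in\overline I$, and put

$$
H_h(c)=d^2J(\phi_h-c;w_h),\qquad H(c)=d^2J(\phi-c;w)+M(\phi-c;w).
$$

The function $H_h$ is defined for all but finitely many $c\in I$.

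**Theorem 5.3.** *Let $d=2$ or $3$, and let $J$ be any shape function (3.1).*

(i) *If no level set $\{\phi_h=c\}$, $c\in I$, contains a mesh edge, then*

$$
\lim_{h\to0}\int_I\chi H_h\,dc=\int_I\chi H\,dc\qquad\forall\chi\in C_c^\infty(I).
$$

(ii) *Suppose instead that, in a fixed neighborhood of $\phi^{-1}(\overline I)$, the mesh is $h\widehat{\mathscr T}$, where $\widehat{\mathscr T}$ is a lattice-periodic triangulation of $\mathbb R^d$. Suppose also that the Gauss curvature (for $d=2$, the curvature) of the level sets of $\phi$ is nonzero almost everywhere in $\phi^{-1}(I)$. Then $H_h\to H$ in $L^1_{\rm loc}(I)$.*

In case (ii), the exact Hessian itself is thus close to $H$ on most levels. The curvature condition holds automatically for real-analytic $\phi$, since every closed hypersurface has a point of nonzero Gauss curvature.

*Remark* 5.4. In the plane, the defect vanishes for all $w$ exactly when $\gamma\det D^2\phi=0$ on $\Gamma(\phi)$. This has two consequences.

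First, a function that equals the signed distance near the boundary satisfies $D^2\phi\,\nabla\phi=0$ there and has no defect. In particular, the phenomenon is invisible for Delfour's dilations.

Second, testing with $\phi=|x-x_0|^2-\varrho^2$ shows that the defect vanishes for all $\phi$ and $w$ if and only if $\gamma\equiv0$. By (3.3), this means $F=b(x)\cdot p$ for some vector field $b$. Hence, by the divergence theorem, *the only planar shape functions (3.1) without defect are the volume integrals*. For instance, the integrand $|n-n_g(x)|^2$ with $|n_g|=1$, used for the Hessian test in [13], has $\gamma=2$.

*Remark* 5.5. Two examples delimit what is true for $d=3$. Let $J$ be the surface area, and use a grid of cubes of side $h$, each split into six tetrahedra in the standard way.

(a) Take $w=1$ and $\phi=\frac12(|x-x_0|^2-1)$, with $x_0=(h/2-\epsilon,0,0)$ and $0<\epsilon<h/2$. Then $\phi_h$ is affine on each cube, and $H_h(c)$ is the sum of $\mu_e/|p_e|$ over the cut cube edges. By Stokes' theorem, $\mu_e$ is the integral of $(3(p\cdot t_e)^2-|p|^2)|p|^{-5}$ over the square enclosed by $\Pi_e$. The cut edges spanning $0<x_1<h$ have $|p_e|=\epsilon$ and $\mu_e$ negative and of order $h^2$. All other cube edges have $|p_e|\ge h/2$. Thus $\inf_cH_h(c)\to-\infty$ as $\epsilon\to0$ on a fixed fine mesh, and no uniform estimate like (5.2) holds.

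(b) Let $\phi=\frac12(x_1^2+x_2^2-1)$ near the support of $w$. There, each vertical edge lies in a level set and carries $\mu_e=-h^2|\nabla\phi|^{-3}+O(h^3)$. All other simplices contained in a level set have $A_\sigma=0$. By (6.7) below, $H_h$ converges weakly to the true Hessian plus $\int_{\{\phi=c\}}w^2|\nabla\phi|^{-4}\,dS$. The defect thus returns for this extruded shape, and neither the edge condition in (i) nor the curvature condition in (ii) can be dropped.

### 5.3 The model problem

Let $d=2$, and let $\phi_t=\phi+tw$ be regular for all $t$ in the closure of a bounded open interval $T$. Denote by $u_t$ and $j(t)$ the solution of (2.1) and the compliance on $\Omega(\phi_t)$. By elliptic regularity, they depend smoothly on $t$.

Let $\Omega_{h,t}$ and $\Gamma_{h,t}$ be the domain and boundary defined by $\phi_h+tw_h$. As in [1, § 5.4], we discretize without stabilization. That is, $j_h(t)$ is the maximum (2.2) on $\Omega_{h,t}$ over restrictions of continuous finite-element functions of a fixed degree $k\ge1$, and $u_{h,t}$ is the maximizer.

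**Theorem 5.6.** *Let the meshes be shape regular and quasi-uniform. Suppose that no $\Gamma_{h,t}$, $t\in T$, contains a mesh edge, and that $\phi$ and $w$ have no common zero at a node. Then $j_h$ is smooth except at finitely many node crossings, and for each $\chi\in C_c^\infty(T)$,*

$$
\lim_{h\to0}\int_T\chi\,j_h''\,dt=\int_T\chi\Big(j''-\alpha\int_{\Gamma(\phi_t)}u_t^2\,\frac{\det D^2\phi_t}{|\nabla\phi_t|^4}\,w^2\,dS\Big)dt. \tag{5.3}
$$

*The integral on the left is understood as improper at the crossings.*

The limit does not depend on $k$, so raising the degree of the state approximation does not help. For $r=1$, $\phi=|x|^2-1$, and $w=-1$, the true second derivative is $j''(0)=\pi/4+3\pi/(8\alpha)$. The expression in parentheses in (5.3) equals $\pi/4+\pi/(4\alpha)$ at $t=0$.

## 6 Proofs

The main device is to average over the levels before differentiating. For $\chi\in C_c^\infty(\mathbb R)$, let $X(s)=\int_s^\infty\chi$. By the coarea formula,

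$$
J^\chi(\phi):=\int\chi(c)J(\phi-c)\,dc=\int_D\big(gX(\phi)+\chi(\phi)F(x,\nabla\phi)\big)\,dV. \tag{6.1}
$$

This is the smoothed-Heaviside functional familiar from level-set methods [14]. Inside spatial integrals, we abbreviate $\chi(\phi)$ or $\chi(\phi_h)$ by $\chi$.

### 6.1 The exact derivatives

Call a simplex *active* if $\phi_h$ takes a value in $\operatorname{supp}\chi$ on its closure.

**Lemma 6.1.** *Suppose that $\phi_h>\max\operatorname{supp}\chi$ on $\partial D$ and that, for each active face, the segment from $p_{K_1}$ to $p_{K_2}$ avoids the origin. Then*

$$
dJ^\chi(\phi_h;w_h)=-\sum_K\int_K\chi\,aw_h-\sum_S\int_S\chi\,[\![F_p]\!]w_h, \tag{6.2}
$$

$$
d^2J^\chi(\phi_h;w_h)=\sum_K\int_K\chi A_K+\sum_S\int_S\chi A_S+\sum_e\int_e\chi A_e . \tag{6.3}
$$

*For $d=2$, the last sum consists of evaluations at the nodes.*

*Proof.* Every active element has an active face and hence a nonzero gradient. The hypotheses persist under small changes of $\phi_h$, so we may differentiate under the integral signs. By (3.2),

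$$
dJ^\chi(\phi_h;w_h)=\int_D\big(-g\chi w_h+F_p\cdot\nabla(\chi w_h)\big)\,dV.
$$

Integration by parts on each element gives (6.2). Differentiating (6.2), we obtain

$$
\begin{aligned}
d^2J^\chi(\phi_h;w_h)={}&-\sum_K\int_K\big(\chi'aw_h^2+\chi w_h\,a_p\cdot\nabla w_h\big)\\
&-\sum_S\int_S\big(\chi'[\![F_p]\!]w_h^2+\chi w_h[\![F_{pp}\nabla w_h]\!]\big).
\end{aligned}
$$

It remains to remove $\chi'$. On an element, $\chi'=\xi\cdot\nabla\chi$ with $\xi$ constant, so

$$
-\sum_K\int_K\chi'aw_h^2=\sum_K\int_K\chi\,\xi\cdot\nabla(aw_h^2)+\sum_S\int_S\chi\,[\![aw_h^2\xi]\!].
$$

The integrand in (4.1) is orthogonal to $\nu$. Its scalar product with $p_S$ therefore equals that with $p$, which is $\nu\cdot F_{pp}\nu$ by (3.2). Hence $Y_S$ is parallel to $S$, and $Y_S\cdot p_S=[\![F_p]\!]$. It follows that $\chi'[\![F_p]\!]=Y_S\cdot\nabla_S\chi$ and

$$
-\int_S\chi'[\![F_p]\!]w_h^2=\int_S\chi\,\nabla_S\cdot(w_h^2Y_S)+\sum_{e\subset\partial S}\int_e\chi w_h^2\,Y_S\cdot\eta,
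$$

where $\eta$ is the unit vector orthogonal to $e$ that points from $e$ into $S$.

The vector $Y_S$ does not depend on the orientation of $\nu$, so we may choose $\nu=t_e\times\eta$. The scalar product of the integrand in (4.1) with $\eta$ is then $t_e\cdot(\xi\times F_{pp}\nu)$. For $d=2$, we choose $\nu=\eta^\perp$, and the scalar product is $\xi\times F_{pp}\nu=\gamma|p|^{-3}p\times\nu$. Since $dp=\nu\,ds$ along the corresponding side of $\Pi_e$,

$$
\sum_{S:\,e\subset\partial S}Y_S\cdot\eta=\mu_e. \tag{6.4}
$$

Collecting terms gives (6.3). □

*Proof of theorem 4.1.* Near $\phi_h$, the cut pieces of the elements are polytopes of fixed combinatorial type, whose vertices and normals depend smoothly on the nodal values. Thus $J$ is smooth.

Let $\chi$ be supported in an interval around $0$ that contains no nodal value. Every active face is then cut and has $p_S\ne0$, so lemma 6.1 applies. No node is active. By the coarea formula on each simplex, the right sides of (6.2) and (6.3) are the integrals against $\chi(c)$ of the right sides of (4.4) and (4.5), formed for $\phi_h-c$. By (6.1), the same is true of the left sides. All these functions are continuous in $c$, and $\chi$ is arbitrary. □

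*Proof of proposition 4.2.* The derivation of (6.2), and hence of (4.4), used only element-wise smoothness in $x$. Formula (4.4) applies for small $t\neq0$. Its element terms are continuous at $t=0$, since the boundary segment in an element either moves continuously or shrinks to a point.

The term of a cut edge is $-w_hY_S\cdot p_S/|p_S|$, evaluated at the crossing point. It is continuous unless $S$ ends at a node $z\in\Gamma(\phi_h)$. In that case, let $\eta$ be the unit vector from $z$ along $S$.

- If $\phi_h$ is positive at the other end, then $p_S/|p_S|=\eta$, and $S$ is cut exactly when $tw_h(z)<0$.
- If $\phi_h$ is negative at the other end, then $p_S/|p_S|=-\eta$, and $S$ is cut exactly when $tw_h(z)>0$.

In both cases, the term jumps by $|w_h(z)|\,Y_S(z)\cdot\eta$. Summation and (6.4) give (4.6). □

### 6.2 Perimeters in the plane

*Proof of theorem 5.1.* We write the discrete and the continuous derivatives as line integrals in $(x,p)$-space of the one-forms

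$$
\beta_1[w]=-\frac{\gamma(p)}{|p|^3}\,w\,p\times dp,\qquad
\beta_2[w]=\frac{\gamma(p)}{|p|^3}\Big((p\times\nabla w)\,\nabla w\cdot dx+2w\,\nabla w\times dp\Big).
$$

Orient $\Gamma=\Gamma(\phi)$ and $\Gamma_h=\Gamma(\phi_h)$ by $\tau=n^\perp$. Let $\widetilde\Gamma$ be the curve $(x,\nabla\phi(x))$, $x\in\Gamma$. Let $\widetilde\Gamma_h$ consist of the pieces $(x,p_K)$, $x\in\Gamma_h\cap K$, joined at each edge crossing by the segment from $p_{K_1}$ to $p_{K_2}$. Both are finite unions of closed curves.

*The discrete derivatives.* On a cut edge, put $n^S=p_S/|p_S|$. The boundary crosses $S$ toward the side of $\nu=(n^S)^\perp$, and $\tau\cdot\nu=|p_S|/|p|$. By (3.3),

$$
Y_S=p_S\int_{s_1}^{s_2}\frac{\gamma}{|p|^3}\,ds,\qquad
\nu\cdot F_{pp}\nabla w_h=|p_S|\,y,\qquad y:=\frac{\gamma\,\partial_\tau w_h}{|p|^2}.
$$

Since $a=0$, we find

$$
\langle A_S\rangle_S=-w_h\,(y|_{K_2}-y|_{K_1})+2w_h\,(n^S\cdot\nabla w_h)\int_{s_1}^{s_2}\frac\gamma{|p|^3}\,ds .
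$$

The function $y$ is constant on each element. Summation by parts along the closed polygons therefore turns the sum of the first terms into $\int_{\Gamma_h}y\,\partial_\tau w_h\,dS$.

On the joining segments, $p\times dp=|p_S|\,ds$ and $\nabla w_h\times dp=n^S\cdot\nabla w_h\,ds$, from whichever side $\nabla w_h$ is taken. On the other pieces, $p\times\nabla w_h=|p|\,\partial_\tau w_h$. Theorem 4.1 thus gives

$$
dJ(\phi_h;w_h)=\int_{\widetilde\Gamma_h}\beta_1[w_h],\qquad d^2J(\phi_h;w_h)=\int_{\widetilde\Gamma_h}\beta_2[w_h]. \tag{6.5}
$$

*The continuous derivatives.* Near $\Gamma$, let

$$
Z=\gamma(\nabla\phi)\,|\nabla\phi|^{-3}(\operatorname{cof}D^2\phi)\nabla\phi .
$$

The cofactor matrix is divergence free, and $\nabla_p\cdot(\gamma|p|^{-3}p)=-\gamma|p|^{-3}$ by homogeneity. Consequently,

$$
\nabla\cdot Z=-\frac{\gamma\det D^2\phi}{|\nabla\phi|^3},\qquad
Z\cdot v=\frac{\gamma\;v\times(D^2\phi\,\tau)}{|\nabla\phi|^2}\quad(v\in\mathbb R^2).
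$$

By (3.3), also $Z\cdot\nabla\phi=\nabla\cdot\big(F_p(\nabla\phi)\big)$. For $\chi$ supported near $0$, we have, as in lemma 6.1,

$$
dJ^\chi(\phi;w)=-\int_D\chi w\,\nabla\cdot\big(F_p(\nabla\phi)\big)\,dV.
$$

Differentiating again and using $F_{pp}\nabla\phi=0$, we obtain

$$
\begin{aligned}
d^2J^\chi(\phi;w)&=-\int_D\big(w^2Z\cdot\nabla\chi+\chi w\,\nabla\cdot(F_{pp}\nabla w)\big)\,dV\\
&=\int_D\chi\,\big(\nabla w\cdot F_{pp}\nabla w+2wZ\cdot\nabla w+w^2\,\nabla\cdot Z\big)\,dV.
\end{aligned}
$$

Since $\chi$ is arbitrary, the coarea formula yields

$$
dJ(\phi;w)=\int_{\widetilde\Gamma}\beta_1[w],\qquad d^2J(\phi;w)=\int_{\widetilde\Gamma}\beta_2[w]-M(\phi;w). \tag{6.6}
$$

*Comparison.* On an element of diameter $h_K$, we have $|\phi_h-\phi|\le Ch_K^2$ and $|p_K-\nabla\phi|\le Ch_K$, and likewise for $w$. For small $h$, the function $\phi_h$ thus increases strictly along the normals of $\Gamma$ in a fixed tubular neighborhood. Hence $\Gamma_h$ is a normal graph over $\Gamma$, with height $O(h^2)$ and slope $O(h)$.

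By shape regularity, the part of $\Gamma_h$ within the element patch around a cut element $K$ has length at least $h_K/C$. These patches have bounded overlap, so the sum of $h_K$ over the cut elements is bounded. Each joining segment has length $O(h_K)$, and therefore $\widetilde\Gamma_h$ has bounded length. In particular, replacing $w_h$ by $w$ in (6.5) costs $O(h)$.

Let $\bar x$ be the point on $\Gamma$ closest to $x$. As $(x,p)$ traverses $\widetilde\Gamma_h$, the point $(\bar x,\nabla\phi(\bar x))$ traverses $\widetilde\Gamma$ once and stays within distance $O(h)$ of $(x,p)$. The straight-line homotopy between the two curves sweeps an area $O(h)$ and stays away from $p=0$. By Stokes' theorem, the integrals of $\beta_i[w]$ over the two curves differ by $O(h)$. Together with (6.5) and (6.6), this proves (5.2). All bounds used are locally uniform in the $C^3$ norm. □

### 6.3 The averaged limit

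Let $d=2$ and $v\in C^\infty(\overline D)$. At an interior node, let

$$
m_z(v)=\frac12\oint_{\Pi_z}p\times dp
$$

be the signed area of the gradient polygon of the interpolant of $v$, that is, its signed Monge–Ampère mass. Let $B_z$ be the barycentric dual cell of $z$.

**Lemma 6.2.** *We have $|m_z(v)|\le C|B_z|$ and*

$$
\sum_z\zeta(z)\,m_z(v)\to\int_D\zeta\det D^2v\,dV\qquad\forall\zeta\in C_c(D).
$$

*Moreover, uniformly over nodes where $|\nabla v|$ is bounded away from zero, the numbers (4.2) for the interpolant of $v$ satisfy*

$$
\mu_z=-\frac{\gamma(z,\nabla v(z))}{|\nabla v(z)|^3}\,m_z(v)+O(h|B_z|).
$$

*Proof.* Define a continuous vector field $G_h$, linear on each triangle of the barycentric subdivision, by the following values. At the barycenter of an element, it is the gradient of the interpolant. At the midpoint of an edge, it is the mean of the adjacent gradients. At a node, it is $\nabla v$.

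By shape regularity, $G_h=\nabla v+O(h)$, and $DG_h$ is uniformly bounded. The field maps $\partial B_z$ onto $\Pi_z$, so Stokes' theorem gives

$$
m_z(v)=\int_{B_z}\det DG_h\,dV,\qquad \mu_z=-\int_{B_z}\frac{\gamma(z,G_h)}{|G_h|^3}\det DG_h\,dV.
$$

The two estimates follow. The convergence follows from the weak continuity of Jacobians [3, § 8.3]: if $G_h\to G$ uniformly with bounded gradients, then $\det DG_h\to\det DG$ weak-$*$ in $L^\infty$. □

*Proof of theorem 5.3(i).* For small $h$, lemma 6.1 applies to every $\chi\in C_c^\infty(I)$. Define a signed measure $\lambda_h$ on $I$ by

$$
\int_I\chi\,d\lambda_h=\sum_{\dim\sigma\ge1}\int_\sigma\chi(\phi_h)A_\sigma .
$$

The simplices on which $\phi_h$ is constant contribute atoms. By the coarea formula and (4.5), the remaining simplices contribute $H_h\,dc$.

By (6.1), $d^2J^\chi(\phi_h;w_h)$ is the integral of a continuous function of $x$, $\phi_h$, $w_h$, $\nabla\phi_h$, and $\nabla w_h$, with $\nabla\phi_h$ bounded away from zero on its support. These arguments converge uniformly, so

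$$
d^2J^\chi(\phi_h;w_h)\to d^2J^\chi(\phi;w)=\int_I\chi(c)\,d^2J(\phi-c;w)\,dc .
$$

For $d=3$, the left side equals $\int\chi\,d\lambda_h$ by (6.3). For $d=2$, it exceeds $\int\chi\,d\lambda_h$ by the nodal sum. By lemma 6.2 and the coarea formula,

$$
\sum_z\chi(\phi(z))\,w(z)^2\mu_z\to-\int_D\chi\,\gamma\,\frac{\det D^2\phi}{|\nabla\phi|^3}\,w^2\,dV=-\int_I\chi(c)\,M(\phi-c;w)\,dc .
$$

In both dimensions, and without any condition on the edges, we conclude that

$$
\int_I\chi\,d\lambda_h\to\int_I\chi H\,dc. \tag{6.7}
$$

Under the hypothesis of (i), there are no atoms, and $\lambda_h=H_h\,dc$. □

### 6.4 Periodic meshes

Let $\Lambda$ be the period lattice of $\widehat{\mathscr T}$, let $Q$ be a half-open parallelepiped spanned by a basis of $\Lambda$, and let $U=\phi^{-1}(I)$. By the *law* of a function on a polytope, we mean the image under that function of the normalized Lebesgue measure on the polytope. In this subsection, $\|\cdot\|$ denotes total variation.

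**Lemma 6.3.** *Assume the hypotheses of theorem 5.3(ii). Let $\hat\sigma$ be a simplex of $\widehat{\mathscr T}$ of positive dimension, and let $b\in C_c(U)$. Denote by $\rho_\ell$ the law of $\phi_h$ on $h(\ell+\hat\sigma)$. Then*

$$
h^d|Q|\sum_{\ell\in\Lambda}b(h\ell)\,\rho_\ell
$$

*converges in total variation to the image of $b\,dV$ under $\phi$.*

*Proof.* Let $\rho'_\ell$ be the law of $\phi$ on $h(\ell+Q)$. With $\rho'_\ell$ in place of $\rho_\ell$, the claim follows from the uniform continuity of $b$. It remains to estimate the difference.

Fix an integer $N\geq1$, put $\Lambda_N=\Lambda\cap NQ$, and tile space by the blocks $h(\ell_0+NQ)$, $\ell_0\in N\Lambda$. For $x$ in such a block, set

$$
E_{h,N}(x)=\Big\|N^{-d}\sum_{\ell\in\ell_0+\Lambda_N}(\rho_\ell-\rho'_\ell)\Big\|\le2 .
$$

Let $U'\subset\subset U$ be a neighborhood of $\operatorname{supp}b$. Freezing $b$ on each block, we get

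$$
\limsup_{h\to0}\Big\|h^d|Q|\sum_\ell b(h\ell)(\rho_\ell-\rho'_\ell)\Big\|\le\max|b|\;\limsup_{h\to0}\int_{U'}E_{h,N}\,dV. \tag{6.8}
$$

The map $n$ from $U$ to the unit sphere is a submersion wherever the Gauss curvature is nonzero, so preimages of null sets are null. Thus, for almost every $x$, the vector $p=\nabla\phi(x)$ is not orthogonal to $\hat\sigma$, and the group $p\cdot\Lambda$ is dense in $\mathbb R$. (Density fails only for countably many directions.) Fix such an $x$, and let $\ell_0$ label its block.

As $h\to0$, the functions

$$
y\mapsto\frac{\phi(h(\ell_0+y))-\phi(h\ell_0)}h
$$

converge in $C^1$ on bounded sets to $p\cdot y$. Their interpolants do the same on each simplex.

Laws are continuous in total variation under such convergence. Indeed, let $v_h\to v$ in $C^1$ on a convex polytope, where $v$ is affine with tangential gradient $q\ne0$. Then $v_h=v\circ\Phi_h$, where $\Phi_h=\mathrm{id}+(v_h-v)q/|q|^2$ tends to the identity in $C^1$. By a change of variables, the image of Lebesgue measure under $\Phi_h$ converges in total variation.

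Total variation is unchanged by an affine rescaling of the values, so

$$
E_{h,N}(x)\to\|P_Nf\|_{L^1(\mathbb R)},\qquad P_Nf:=N^{-d}\sum_{\ell\in\Lambda_N}f(\cdot-p\cdot\ell).
$$

Here $f$ is the difference between the densities of the laws of $p\cdot y$ on $\hat\sigma$ and on $Q$. In particular, $\int f=0$.

We now argue as in the mean ergodic theorem. The operators $P_N$ are contractions on $L^1$. For a difference $v-v(\cdot-p\cdot\ell)$, with $v\in L^1$ and $\ell\in\Lambda$, cancellation gives an image of norm $O(1/N)$. A bounded function that annihilates all such differences is invariant under a dense group of translations and hence constant. By the Hahn–Banach theorem, the differences span a dense subspace of the functions with integral zero. Thus $P_Nf\to0$ in $L^1$.

Dominated convergence, first as $h\to0$ and then as $N\to\infty$, shows that the left side of (6.8) vanishes. □

*Proof of theorem 5.3(ii).* On $K=h(\ell+\widehat K)$, Taylor's formula gives

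$$
p_K=\nabla\phi(h\ell)+h\,q_{\widehat K}(h\ell)+O(h^2),
$$

where $q_{\widehat K}$ is a linear expression in $D^2\phi$. The same expansion holds for $w$.

The coefficient $A_K$ is a smooth function of $x$, $w_h$, and the gradients of $\phi_h$ and $w_h$ on $K$. The coefficient $A_S$ is a smooth function of the corresponding data from the two sides of $S$, and it vanishes when they agree. For $d=3$, the number $\mu_e$ is the integral of a smooth one-form around a closed polygon of diameter $O(h)$, which we expand using Stokes' theorem. Hence, for each of the finitely many simplices $\hat\sigma$ modulo $\Lambda$,

$$
A_\sigma=h^{d-\dim\sigma}\big(b_{\hat\sigma}(h\ell)+O(h)\big)\qquad\text{on }\sigma=h(\ell+\hat\sigma),
$$

with $b_{\hat\sigma}$ continuous on $U$.

Let $I_0\subset\subset I$ be an open interval, and let $\zeta\in C_c(U)$ equal one near $\phi^{-1}(\overline{I_0})$. Up to an error $O(h)$ in total variation,

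$$
\lambda_h=\sum_{\hat\sigma}|\hat\sigma|\,h^d\sum_\ell(\zeta b_{\hat\sigma})(h\ell)\,\rho_\ell^{\hat\sigma}\qquad\text{on }I_0,
$$

where $\rho^{\hat\sigma}_\ell$ are the laws of lemma 6.3. By that lemma, $\lambda_h$ converges in total variation on $I_0$. By (6.7), the limit is $H\,dc$. The absolutely continuous part of $\lambda_h-H\,dc$ is $(H_h-H)\,dc$, so $H_h\to H$ in $L^1(I_0)$. □

### 6.5 The model problem

*Proof of theorem 5.6.* Denote by $(\cdot,\cdot)_t$ the inner product with norm

$$
\|v\|_t^2=\int_{\Omega_{h,t}}|\nabla v|^2\,dV+\alpha\int_{\Gamma_{h,t}}v^2\,dS,
$$

and put $L_t(v)=2\int_{\Omega_{h,t}}rv\,dV-\|v\|_t^2$. The divergence theorem applied to $(x_1v^2,0)$ gives

$$
\|v\|_{L^2(\Omega_{h,t})}\le C\|v\|_t, \tag{6.9}
$$

with $C$ depending only on $D$ and $\alpha$.

A node $z$ lies on $\Gamma_{h,t}$ only if $w(z)\ne0$ and $t=\theta(z)$, where $\theta=-\phi/w$. Between these times, the set of elements that meet $\Omega_{h,t}$ is fixed, and the system matrix is smooth and positive definite. Thus $j_h$ is smooth there. Since $u_{h,t}$ maximizes $L_t$, the derivative $j_h'(t)$ is given by (4.4) with

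$$
g=2ru_{h,t}-|\nabla u_{h,t}|^2,\qquad F=-\alpha u_{h,t}^2|p|.
$$

*Step 1: the kinks.* The finite-element space can change dimension at a crossing. We show that this does not affect the jump of $j_h'$. In this step, $h$ is small and fixed, and the constants may depend on the mesh and on the crossing time $t_0$. Put $\epsilon=|t-t_0|$, and extend $u_{h,t_0}$ to a finite-element function $\bar u$ on $D$.

Call an element *old* if it has a negative vertex at time $t_0$. For small $\epsilon$, its intersection with $\Omega_{h,t}$ contains a fixed disk. By (6.9) and the equivalence of norms,

$$
\|v\|_{W^{1,\infty}(K)}\le C\|v\|_t
$$

for finite-element functions $v$ on old elements $K$.

Any other element that meets $\Omega_{h,t}$ has, at time $t_0$, one zero vertex $z$ and two positive vertices. It meets $\Omega_{h,t}$ in a corner triangle $\Delta$ at $z$, with diameter and inradius comparable to $\epsilon$. The node $z$ also belongs to an old element, because $\phi_h+t_0w_h$ decreases from $z$ in the direction $-\nabla\phi_{t_0}(z)$. Scaling on $\Delta$, together with the bound for $v(z)$, gives

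$$
\epsilon\|\nabla v\|_{L^\infty(\Delta)}+\|v\|_{L^\infty(\Delta)}\le C\|v\|_t .
$$

The residual

$$
R_t(v)=\int_{\Omega_{h,t}}rv\,dV-(\bar u,v)_t=(u_{h,t}-\bar u,v)_t
$$

vanishes at $t=t_0$. On an old element, the domain changes by an area $O(\epsilon)$, and the boundary segment either moves by $O(\epsilon)$ or has length $O(\epsilon)$. A corner has area $O(\epsilon^2)$ and boundary length $O(\epsilon)$. The preceding bounds therefore give

$$
|R_t(v)|=|R_t(v)-R_{t_0}(v)|\le C\epsilon\|v\|_t,
$$

and so $\|u_{h,t}-\bar u\|_t\le C\epsilon$.

It follows that $u_{h,t}-\bar u$ tends to zero in $W^{1,\infty}$ on the old elements. On the corners, it tends to zero uniformly with bounded gradient. Hence $j_h$ is continuous at $t_0$. Moreover, replacing $u_{h,t}$ by $\bar u$ in (4.4) changes the result by $O(\epsilon)$. Indeed, the element terms of the corners are integrals of bounded functions over segments of length $O(\epsilon)$, and the edge terms contain only values of $u_{h,t}$, with bounded weights.

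By proposition 4.2, $j_h'$ has one-sided limits at $t_0$, and each node crossed at that time contributes the jump

$$
\delta_z=-\alpha\,u_{h,\theta(z)}(z)^2\,|w(z)|\,\mu_z . \tag{6.10}
$$

Here $\mu_z$ is formed with $\gamma=1$ for the interpolant of $\phi_{\theta(z)}$. Integrating by parts between the crossings, we obtain

$$
\int_T\chi\,j_h''\,dt=\int_T\chi''j_h\,dt-\sum_z\chi(\theta(z))\,\delta_z . \tag{6.11}
$$

*Step 2: the state.* From now on, the constants are independent of $h$ and $t$. Extend $u_t$ to functions $\tilde u_t$ that are bounded in $C^3(\overline D)$. As in § 6.2, $\Gamma_{h,t}$ is a normal graph over $\Gamma(\phi_t)$ with height $O(h^2)$ and slope $O(h)$. For finite-element functions $v$, Green's formula gives

$$
(u_{h,t}-\tilde u_t,v)_t=\int_{\Omega_{h,t}}(r+\Delta\tilde u_t)\,v\,dV-\int_{\Gamma_{h,t}}(\partial_n\tilde u_t+\alpha\tilde u_t)\,v\,dS .
$$

Both expressions in parentheses on the right are $O(h)$ pointwise. With $\mathcal I_h$ denoting linear nodal interpolation, (6.9) and the interpolation estimates yield

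$$
\|u_{h,t}-\mathcal I_h\tilde u_t\|_t\le Ch.
$$

In particular, $j_h\to j$ uniformly.

At $t=\theta(z)$, the node $z$ has neighbors of both signs and none with value zero. Thus $\Gamma_{h,t}$ contains a segment from $z$ to the opposite side of an element. Its length is at least $h/C$ by quasi-uniformity. The inverse inequality for polynomials on this segment gives

$$
|u_{h,t}(z)-u_t(z)|\le Ch^{-1/2}\|u_{h,t}-\mathcal I_h\tilde u_t\|_{L^2(\Gamma_{h,t})}\le Ch^{1/2}. \tag{6.12}
$$

*Step 3: the sum of the kinks.* Where $w\ne0$ and $\theta\in T$, define

$$
\zeta(x)=\alpha\,\chi(t)\,\frac{u_t(x)^2\,|w(x)|}{|\nabla\phi_t(x)|^3}\bigg|_{t=\theta(x)},
$$

and let $\zeta=0$ elsewhere. Since $|\zeta|\le C|w|$, we have $\zeta\in C_c(D)$. The same holds for its product with any polynomial in $\theta$, extended by zero. By (6.10), (6.12), and lemma 6.2,

$$
\sum_z\chi(\theta(z))\,\delta_z=\sum_z\zeta(z)\,m_z(\phi_{\theta(z)})+O(h^{1/2}).
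$$

Both $m_z(\phi_t)$ and $\det D^2\phi_t$ are polynomials of degree at most two in $t$. We express them by Lagrange interpolation at three fixed values of $t$ and apply lemma 6.2 to each term. The sum then converges to

$$
\int_D\zeta\,\det D^2\phi_t\big|_{t=\theta(x)}\,dV=\alpha\int_T\chi(t)\int_{\Gamma(\phi_t)}u_t^2\,\frac{\det D^2\phi_t}{|\nabla\phi_t|^4}\,w^2\,dS\,dt .
$$

The equality is the coarea formula for $\theta$, which satisfies $|\nabla\theta|=|\nabla\phi_t|/|w|$ on $\{\theta=t\}$. Passing to the limit in (6.11) proves (5.3). □
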